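# Proximity Study of the Metric k-Median Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that an optimal solution of the strong linear programming relaxation of a metric k-median problem has f fractional location variables, with sum m. We prove that, for 0 < ε ≤ 1/2, some integer solution within a factor 1+ε of the integer optimum keeps all but O(ε⁻² min{f, m log(1/ε)}) of the medians that the relaxation opens fully. The bound does not depend on k or on the number of points. For small ε, each of its two terms is best possible up to a constant factor. It gives a polynomial-time approximation scheme when m is bounded. Exact solution remains NP-hard even for f = 4, the least possible value at a fractional extreme point.

## I. Introduction

The strong linear programming relaxation underlies many exact methods for the k-median problem. When its solution is integral, the problem is solved. When only a few variables are fractional, one hopes that a very good integer solution lies nearby. This paper determines how far that hope is justified.

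Let I = {1,…,n} be a set of points with a metric c, and let 1 ≤ k ≤ n. For S ⊆ I write c(i,S) = min_{j∈S} c_ij and Z(S) = Σ_i c(i,S).

**Combinatorial Formulation:**

$$Z_{IP}=\min\{Z(S): S\subseteq I,\ |S|=k\}.$$

**Strong Linear Programming Relaxation:**

$$Z_{LP}=\min \sum_{i,j\in I}c_{ij}x_{ij}$$

subject to

$$\sum_{j}x_{ij}=1\quad(i\in I),\qquad \sum_j y_j=k,\qquad 0\le x_{ij}\le y_j\le 1\quad(i,j\in I).\tag{1}$$

Following Ahn [1], put J₁ = {j : 0 < y_j < 1} and J₂ = {j : y_j = 1}. We call the integer Σ_{j∈J₁} y_j the *fractional mass*. A k-set S is *ε-optimal* if Z(S) ≤ (1+ε)Z_IP.

Ahn, Cooper, Cornuéjols and Frieze [2] studied the strength of the relaxation on random instances. Ahn [1] then took a polyhedral view and showed that a fractional extreme point has fractional mass at least 2 and |J₁| ≥ 4. In the worst case the ratio Z_IP/Z_LP lies between 2 and 3 [3] [11], and we do not determine it. Recent rounding algorithms achieve approximation factors below 2 [6] and 1+2/e+ε [16]. The latter matches the hardness bound for the version with prescribed candidate sites [11].

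Our question concerns the *position* of good integer solutions. For vertex packing, the integral coordinates of a linear optimum persist in an integer optimum [15]. For general integer programs, proximity theorems give bounds that grow with the dimensions of the constraint matrix [7] [8]. We show that for the metric k-median problem the two parameters of [1] are enough. The results are as follows.

1. For every optimal y and 0 < ε ≤ 1/2, some ε-optimal set omits only O(|J₁|/ε²) points of J₂. Likewise, some ε-optimal set omits only O(m ε⁻² log(1/ε)) of them, where m is the fractional mass (Theorem 4). The same holds with m replaced by the ℓ₁-distance from y to the nearest k-set, rounded up.
2. For small ε, both bounds are tight up to constant factors, including the logarithm. This is so even when the optimal y is unique (Theorem 7).
3. For bounded fractional mass there is a polynomial-time approximation scheme (Corollary 5). For |J₁| = 4 the problem is still NP-hard, and the exponent Θ(1/ε²) in the running time is optimal under randomized Gap-ETH (Theorem 8).

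Thus, when the fractional mass is bounded, a single exchange of bounded size, starting from the rounded linear optimum, reaches a factor 1+ε. This is the kind of neighborhood searched in local branching [9]. From an arbitrary start, exchanges of any fixed size can stall at a factor of about 3 when candidate sites are prescribed [4].

The closest earlier work is that of Li and Svensson [12]. From them we take the idea that either surplus medians can be deleted cheaply or most medians are isolated; a related idea appears in [5]. Their reduction runs an algorithm on many modified instances, whose linear optima need not be nearly integral. It may also relocate every median, so it gives no proximity bound. We work with the original instance and use the optimality of (x,y) to leave the isolated medians where they are. Lemma 2 combines the filtering of Lin and Vitter [13] with standard sampling. The lower bounds build on the covering instances of [10] [11].

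## II. Proximity Analysis

Write y(T) = Σ_{j∈T} y_j and B(i,u) = {j : c_ij ≤ u}. For a given y, the cheapest fractional assignment of the point i uses the nearest unit of y. Its cost is

$$C_i(y)=\int_0^\infty \bigl(1-y(B(i,u))\bigr)^+\,du .\tag{2}$$

Throughout this section (x,y) is an optimal solution of the relaxation, so C_i := Σ_j c_ij x_ij equals C_i(y). We also fix an arbitrary k-set J and put

$$m=y(I\setminus J)=\tfrac12\|y-\mathbf 1_J\|_1,\qquad f=|\{j\notin J: y_j>0\}|.$$

Clearly m ≤ f. If J ⊇ J₂, then m is at most the fractional mass and f ≤ |J₁|. The parameter m can be far smaller than the fractional mass, because a coordinate of J that is close to 1 contributes little to it.

We first note that every location is a 1-median of the demand that it serves.

**Lemma 1:**
For all a, o ∈ I, we have Σ_i x_ia (c_ia − c_io) ≤ 0.

**Proof:**
Assume o ≠ a. Put x′_io = x_io + x_ia and x′_ia = 0 for all i. Put y′_o = min{1, y_o + y_a} and y′_a = y_a + y_o − y′_o. Leave the other variables unchanged. Then (x′,y′) satisfies (1). Its cost exceeds Z_LP by Σ_i x_ia (c_io − c_ia), which is therefore nonnegative. //

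Next we enlarge J until its cost is close to Z_LP.

**Lemma 2:**
For 0 < δ ≤ 1/4 there is a set A ⊇ J with |A∖J| ≤ ⌈m⌉(3 + ln(4/δ)) and Z(A) ≤ (1+δ)Z_LP.

**Proof:**
If m = 0, take A = J. So let m > 0.

By Markov's inequality, y(B(i,2C_i)) ≥ 1/2 for every i. Scan the points i whose ball B(i,2C_i) misses J, in nondecreasing order of C_i. Keep i if its ball is disjoint from the balls of all points kept earlier. At most 2m points are kept. Let A₀ consist of J and the kept points. Then b_i := c(i,A₀) ≤ 4C_i for every i.

Obtain A by adding to A₀ a sample of t = ⌈⌈m⌉ ln(4/δ)⌉ independent points of I∖J, where j is drawn with probability y_j/m. Then A satisfies the size bound.

For u < b_i the ball B(i,u) misses J. Let τ = y(B(i,u)). The probability that the sample also misses this ball is

$$(1-\tau/m)^t\le(\delta/4)^{\tau}\le(1-\tau)^++\delta/4 .$$

The last step is convexity when τ ≤ 1 and is immediate when τ > 1. Integrating over 0 ≤ u < b_i and using (2) gives

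$$\mathbb E\,c(i,A)\le C_i+\delta b_i/4\le(1+\delta)C_i .$$

Hence some outcome has the required cost. //

The main step is to return from A to exactly k medians.

**Proposition 3:**
Let 0 < δ ≤ 1/4 and s ≥ m. Suppose A ⊇ J satisfies |A∖J| ≤ s and Z(A) ≤ (1+δ)Z_IP. Then there is a k-set S with

$$|S\setminus J|\le 3s/\delta^2,\qquad Z(S)\le(1+15\delta)Z_{IP}.$$

**Proof:**
If A = J, take S = J. Otherwise k < |A| ≤ k+s. Fix an optimal k-set O. For a ∈ A let o(a) be a nearest point of O, and put

$$h(a)=c(a,A\setminus\{a\}),\qquad e(a)=c(a,O).$$

Call a *loose* if e(a) ≥ δh(a), and *firm* otherwise. Let ℓ be the number of loose points. There are two cases.

**Case 1: ℓ ≥ s/δ².**

Assign every point to a nearest member of A, and let n_a be the number of points assigned to a. If a is loose and i is assigned to a, then δh(a) ≤ e(a) ≤ c_ia + c(i,O). Therefore

$$\sum_{a\text{ loose}}n_a h(a)\le\frac{Z(A)+Z_{IP}}{\delta}\le\frac{3Z_{IP}}{\delta}.$$

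Properly color a minimum spanning tree of A with two colors. Every a has a tree neighbor at distance exactly h(a), and this neighbor has the other color.

One color class contains at least ℓ/2 ≥ s loose points. Among these, delete the |A|−k points with the smallest values of n_a h(a). Let S be the remaining k-set. The points assigned to a deleted a can move to its nearest tree neighbor, which has not been deleted. So

$$Z(S)\le Z(A)+\frac{s}{\ell/2}\cdot\frac{3Z_{IP}}{\delta}\le(1+7\delta)Z_{IP}.$$

Moreover |S∖J| ≤ s.

**Case 2: ℓ < s/δ².**

Here we start from O and move most of its members onto J.

The sets V_a = {j : c_aj < h(a)/2}, for a ∈ A, are pairwise disjoint. If a is firm, then o(a) ∈ V_a. So the points o(a), for firm a, are distinct. There are |A|−ℓ > k−ℓ of them. Call the other points of O *unmatched*. There are at most ℓ unmatched points.

Call a firm point a *good* if

- (i) a ∈ J,
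- (ii) V_a ∩ O = {o(a)}, and
- (iii) y(V_a∖{a}) ≤ δ.

At most s firm points violate (i). If a firm point a violates (ii), then V_a contains an unmatched point, so this happens at most ℓ times. The sets V_a∖{a} are disjoint subsets of I∖J, so at most m/δ points violate (iii).

Obtain S from O by replacing o(a) with a for every good a. If a ∈ O then o(a) = a, so |S| = k. Every point of S∖J is either unmatched or equal to o(a) for a firm a that is not good. Hence

$$|S\setminus J|\le 2\ell+s+m/\delta\le s\,(2/\delta^2+1+1/\delta)\le 3s/\delta^2 .$$

It remains to bound the cost. Choose for each i a nearest point o_i of O. For good a, let I_a = {i : o_i = o(a)}. These sets are disjoint. Serving I_a from a shows that

$$Z(S)-Z_{IP}\le\sum_{a\text{ good}}\ \sum_{i\in I_a}(c_{ia}-c_{i,o(a)}).$$

By Lemma 1, the right side does not decrease if for each good a we subtract Σ_i x_ia (c_ia − c_{i,o(a)}). Since |c_ia − c_{i,o(a)}| ≤ e(a), we obtain

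$$Z(S)-Z_{IP}\le\sum_{a\text{ good}}e(a)\Bigl[\sum_{i\notin I_a}x_{ia}+\sum_{i\in I_a}(1-x_{ia})\Bigr].\tag{3}$$

Fix a point i and put

$$d_i=\sum_j x_{ij}\,c_{j,o_i}\le C_i+c(i,O).$$

We bound the two kinds of terms that i contributes to (3).

*Terms with i ∉ I_a.* By (ii), o_i ∉ V_a. Thus e(a) < δh(a) ≤ 2δc_{a,o_i}. Summed over all such a, these terms are at most 2δd_i.

*The term with i ∈ I_a, if there is one.* Split it as

$$e(a)\sum_{j\notin V_a}x_{ij}\;+\;e(a)\sum_{j\in V_a\setminus\{a\}}x_{ij}.$$

For j ∉ V_a we have

$$c_{j,o_i}\ge h(a)/2-e(a)\ge h(a)/4\ge e(a)/(4\delta)\ge e(a).$$

So the first part is at most 4δd_i.

By (iii), the second part is at most δe(a). Also by (iii), at least 3/4 of the assignment of i goes to a or to points outside V_a. All of these are at distance at least e(a) from o_i. Hence e(a) ≤ 4d_i/3, and the second part is at most 4δd_i/3.

In total, i contributes at most (22/3)δd_i. Since Σ_i d_i ≤ Z_LP + Z_IP ≤ 2Z_IP, inequality (3) gives Z(S) ≤ (1+15δ)Z_IP. //

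We now obtain the proximity theorem.

**Theorem 4:**
Let c be a metric, let (x,y) be an optimal solution of the relaxation, and let J be any k-set. Define m and f as above. For 0 < ε ≤ 1 there is an ε-optimal k-set S with

$$|J\setminus S|=|S\setminus J|\le r:=\frac{675}{\varepsilon^2}\,\min\Bigl\{f,\ \lceil m\rceil\bigl(8+\ln\tfrac1\varepsilon\bigr)\Bigr\}.$$

In particular ‖1_S − y‖₁ ≤ 2(r+m). If J ⊇ J₂, then S omits at most r points of J₂.

**Proof:**
Apply Proposition 3 with δ = ε/15.

For the first term of the minimum, take s = f and A = J ∪ {j : y_j > 0}. Then Z(A) ≤ Z_LP.

For the second term, take s = ⌈m⌉(8 + ln(1/ε)) and the set A of Lemma 2. This is allowed because 3 + ln 60 < 8. //

**Corollary 5:**
Let 0 < ε ≤ 1/2. Given an optimal solution of the relaxation of a metric instance, with fractional mass M, an ε-optimal k-set can be found in time

$$n^{O(\varepsilon^{-2}\min\{|J_1|,\;M\log(1/\varepsilon)\})}$$

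times a polynomial in the input length.

**Proof:**
Let J consist of the k largest coordinates of y. Examine all k-sets S with |S∖J| ≤ r and return the best. //

## III. Worst-Case Analysis

In this section we show that Theorem 4 and Corollary 5 cannot be substantially improved. All instances have the form given in Section I: each point has unit demand and may be chosen as a median. They come from one construction, with integer parameters m, R, D ≥ 2 and N ≥ 1. From here on, m is the fractional mass of the constructed optimum.

The points are of two kinds, *sites* and *customers*. The sites are divided into

- a set G with |G| = mR;
- two sets H and P, possibly empty;
- N *groups*, where group ν consists of a site a_ν and some further sites called *substitutes*.

Put J₂ = H ∪ {a₁,…,a_N} and k = |J₂| + m. Let y\* equal 1 on J₂, 1/R on G, and 0 elsewhere.

Each customer has a type t. A type has a set Γ_t of sites with y\*(Γ_t) ≥ 1, and a length λ_t. The types are listed in Table 1.

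**Table 1: Customer types**

| Type | Γ_t | λ_t | Number of customers |
|---|---|---|---|
| resident, one type for each ν | group ν | 1 | Qw_t, with w_t = D/N |
| remote | specified later | D | Qw_t, with w_t specified later |
| anchor, one type for each j ∈ J₂ | {j} | D | μ |
| anchor, one type for each R-subset T of G | T | D | μ |

Here Q is a positive integer that makes every Qw_t integral. If σ is the number of sites, we take

$$\mu=2D(\sigma+1)(m+2)(mR+1)+1 .$$

Join each customer of type t to each site of Γ_t by an edge of length λ_t. Let c be the shortest-path distance truncated at 2D. This is a metric. Group ν together with its residents is called *cluster* ν.

For a customer p of type t and a point j ≠ p, the following facts are immediate.

- c_pj = λ_t if j ∈ Γ_t, and c_pj ≥ λ_t + 1 otherwise.
- If Γ_t ⊆ G∪H∪P and j ∉ Γ_t, then c_pj = 2D.
- If p is a resident and j lies outside its cluster, then c_pj ≥ 1 + D.

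Let Z₁ = Σ w_t λ_t, the sum being over resident and remote types. For a k-set S, define the *penalty* π(S) as the sum of the following terms:

- D²/N for each cluster that contains no point of S;
- Dw_t for each remote type with Γ_t ∩ S = ∅ and Γ_t ⊆ G∪H∪P;
- w_t for each other remote type with Γ_t ∩ S = ∅.

Finally, let E be 2D times the sum of k, σ and the number of anchor customers. Note that E does not depend on Q.

**Lemma 6:**

(a) Every optimal solution of the relaxation has y = y\*.

(b) Every k-set S has Z(S) ≥ Q(Z₁ + π(S)) − E.

(c) If a k-set S meets Γ_t for all resident and remote types, then Z(S) ≤ QZ₁ + E.

**Proof:**
For (b), apply the three facts above to the resident and remote customers outside S. At most k customers belong to S, and each of them lowers the bound by at most 2D. For (c), note that each site and each anchor customer costs at most 2D.

For (a), let y be feasible, and put

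$$\Delta=\|y-y^*\|_1,\qquad v=\sum_{t\text{ anchor}}(1-y(\Gamma_t))^+ .$$

We first show that

$$\Delta\le(m+2)(mR+1)\,v.\tag{4}$$

We have Σ_{j∈J₂}(1−y_j) ≤ v, so y(I∖J₂) ≤ m+v. Every R-subset T of G has y(T) ≥ 1−v. Partitioning G into m such subsets gives y(G) ≥ m − mv. So the mass outside J₂∪G is at most (m+1)v.

Taking T as one part of the partition also gives y(T) ≤ 1+mv. Compare two R-subsets that differ by a single exchange. This shows that any two coordinates in G differ by at most (m+1)v. Their mean is within v of 1/R, so each of them is within (m+2)v of 1/R. Adding the contributions of J₂, of G and of the remaining points proves (4).

Now compare costs using (2). A customer p of type t has C_p(y\*) = λ_t, while

$$C_p(y)\ge\lambda_t(1-y_p)+(1-y_p-y(\Gamma_t))^+\ge\lambda_t+(1-y(\Gamma_t))^+-2Dy_p .$$

The sum of y_p over all customers is at most Δ. A site j has C_j(y) ≥ C_j(y\*) − 2DΔ. By (4) and the choice of μ,

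$$\sum_iC_i(y)-\sum_iC_i(y^*)\ge\mu v-2D(\sigma+1)\Delta\ge v .$$

By (4) again, v > 0 whenever y ≠ y\*. //

**Theorem 7:**
Let m ≥ 2 and D be integers.

(a) If D ≥ 81, there is a metric instance whose optimal y is unique and has fractional mass m, such that every 1/(25D)-optimal k-set omits more than mD²⌊log₈₁ D⌋/4 points of J₂.

(b) If D ≥ 2, there is a metric instance whose optimal y is unique and half-integral with |J₁| = 2m, such that every 1/(65D)-optimal k-set omits more than mD²/4 points of J₂.

Thus, for small ε, both bounds of Theorem 4 are tight up to constant factors.

**Proof:**
In both parts, group ν has a single substitute b_ν, and N ≥ 4m.

Let S be a k-set that omits at most N/4 points of J₂. Then |S∖J₂| ≤ m + N/4 ≤ N/2, so S misses at least half of the substitutes. Let q be the number of clusters that contain no point of S. At least N−q points of S lie in clusters, so

$$|S\cap(G\cup H\cup P)|\le m+|H|+q.\tag{5}$$

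We show that π(S) is bounded below by a constant.

**For (a):**
Put L = ⌊log₈₁ D⌋ and u = mL. Take N = uD², R = 8L, |H| = u and |P| = m+u. There are two families of remote types. Each has total weight 1, spread uniformly over its members.

- The first family has Γ_t = T ∪ {j}, for every R-subset T of G and every j ∈ P.
- The second family has Γ_t = {j, b_ν}, for every j ∈ H and every ν.

So Z₁ = 3D. The k-set P ∪ {b₁,…,b_N} satisfies the hypothesis of Lemma 6(c), and therefore Z_IP ≤ 3DQ + E.

*Case 1: q ≥ u/4.* The empty clusters give π(S) ≥ qD²/N ≥ 1/4.

*Case 2: |S∩H| ≤ u/2.* Then S misses at least a quarter of the second family, so π(S) ≥ 1/4.

*Case 3: q < u/4 and |S∩H| > u/2.* By (5), |S∩(G∪P)| < m + 3u/4. So the fraction of P that S misses is at least (u/4)/(m+u) ≥ 1/8.

Also g := |S∩G| ≤ 2mL = mR/4. The fraction of R-subsets of G that miss S is

$$\prod_{i=0}^{g-1}\Bigl(1-\frac{R}{mR-i}\Bigr)\ge\Bigl(1-\frac4{3m}\Bigr)^{2mL}\ge3^{-4L}\ge\frac1D .$$

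Here we used 1−z ≥ 3^{−3z/2} for 0 ≤ z ≤ 2/3, which holds by convexity. A missed type of the first family has penalty Dw_t. Hence π(S) ≥ 1/8.

In every case Lemma 6(b) gives

$$\frac{Z(S)}{Z_{IP}}\ge\frac{Q(3D+1/8)-E}{3DQ+E}.$$

As Q grows, the right side tends to 1 + 1/(24D). For large Q it exceeds 1 + 1/(25D).

**For (b):**
Take N = mD², R = 2 and H = P = ∅. The remote types have Γ_t = T ∪ {b_ν}, for every pair T ⊆ G and every ν. They have equal weights with total 1. So Z₁ = 2D. The substitutes together with any m sites of G show that Z_IP ≤ 2DQ + E.

*Case 1: q ≥ m/2.* Then π(S) ≥ qD²/N ≥ 1/2.

*Case 2: q ≤ (m−1)/2.* By (5), |G∖S| ≥ (m+1)/2. So the fraction of pairs in G that miss S is at least

$$\frac{m^2-1}{8m(2m-1)}\ge\frac1{16}.$$

Since S also misses half of the substitutes, π(S) ≥ 1/32.

The resulting lower bound on Z(S)/Z_IP tends to 1 + 1/(64D). For large Q it exceeds 1 + 1/(65D). //

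By [1], a fractional extreme point has at least four fractional location variables. Our last result shows that four are already enough to make the problem hard.

We use the following theorem of Manurangsi [14]. Assume randomized Gap-ETH, and fix a constant ρ > 1−1/e. Suppose we are given a set system of size n₀ and an integer N₀, with the promise that some N₀ sets cover the ground set. Then, for any function F, no algorithm running in time F(N₀)n₀^{o(N₀)} always finds N₀ sets that cover a fraction ρ of the ground set.

**Theorem 8:**
Consider metric instances whose optimal y is unique and has exactly four fractional coordinates, all equal to 1/2.

(a) The k-median problem is NP-hard on these instances.

(b) Under randomized Gap-ETH, no algorithm finds an ε-optimal k-set for them in time F(ε)n^{o(1/ε²)}, for any function F.

**Proof:**
Take a set system and an integer N₀ that is at most the number of its sets. Form three disjoint copies of the system, with combined ground set U.

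Use the construction with m = R = 2, H = P = ∅, N = 3N₀ and D = ⌈√N⌉. Each group has one substitute for each set of the combined system. For each pair T ⊆ G and each element of U there is a remote type of weight 1/(6|U|). Its set Γ_t consists of T and all substitutes whose sets contain that element. So Z₁ = 2D.

Take Q = 72EN|U|. The instance has polynomial size, and by Lemma 6(a) it belongs to the stated class. If N₀ sets cover the original ground set, then Lemma 6(c) gives

$$Z_{IP}\le Z^*:=2DQ+E\le 3DQ .$$

Now let S be any k-set. It contains at most k = 3N₀+2 substitutes. So for one of the three copies, S selects at most N₀ sets. Let θ be the fraction of that copy which these sets leave uncovered.

If some cluster contains no point of S, then π(S) ≥ D²/N ≥ 1. Otherwise |S∩G| ≤ 2, so S misses one of the six pairs in G. In both situations π(S) ≥ θ/18.

If θ > 0, then θ ≥ 1/|U|, and so E ≤ Qθ/72. Lemma 6(b) then gives

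$$Z(S)\ge Z^*+\frac{Q\theta}{36}\ge\Bigl(1+\frac{\theta}{108D}\Bigr)Z^* .\tag{6}$$

Hence Z_IP ≤ Z\* if and only if N₀ sets cover the original ground set. Since set cover is NP-hard, this proves (a).

For (b), suppose that a cover exists and take ε = 1/(400D). By (6), an ε-optimal S has θ < 1/3. It therefore yields at most N₀ sets that cover more than 2/3 of the ground set. Since 2/3 > 1−1/e and 1/ε² = Θ(N₀), an algorithm as in (b) would contradict the theorem quoted above. //

**Corollary 9:**
For metric instances given with a linear optimum that has |J₁| = 4, an ε-optimal k-set can be found in time n^{O(1/ε²)} times a polynomial in the input length. Under randomized Gap-ETH, the order of this exponent is best possible.

**Proof:**
Combine Corollary 5 and Theorem 8. //
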